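# Pure Exploration with Feedback Graphs: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Russo, Song and Pacchiano on best arm identification with a stochastic feedback graph. Every algorithm with risk $\delta$ needs at least $T^\star(\nu)\,\mathrm{kl}(\delta,1-\delta)$ rounds on average, and their algorithm TaS-FG matches this bound as $\delta\to0$, both almost surely and in expectation. We keep the algorithm, its threshold and the class of models. All the sample complexity guarantees of TaS-FG follow from one pathwise inequality, whose proof never examines the set of optimal allocations. The error guarantee is also proved directly, without mixture martingales. The only concentration tool is a maximal Chernoff bound for one i.i.d. sequence.

## 1 INTRODUCTION

In online learning with a feedback graph (Mannor and Shamir, 2011), playing an action reveals the rewards of its out-neighbours. When the graph is stochastic, each edge delivers its observation only with some probability. Russo, Song and Pacchiano (2025), henceforth RSP, determined how many rounds are needed to find the best action in this model with fixed confidence. Their result has two halves: an instance-specific lower bound (their Theorems 1 and 2) and a matching guarantee for TaS-FG (their Theorem 3, with the error bound in their Proposition 6).

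TaS-FG is a version of Track-and-Stop (Garivier and Kaufmann, 2016). The usual analysis of such algorithms shows that the sampling proportions approach an optimal allocation. With a graph there may be many optimal allocations. RSP therefore use Berge's maximum theorem and projections onto the optimal set, following Degenne and Koolen (2019) and Jedra and Proutiere (2020). Reddy et al. (2023) treat the same non-uniqueness in a related model. RSP then prove the almost sure and expected bounds separately, using three lemmas of Garivier and Kaufmann. Their error bound rests on the mixture martingale inequality of Kaufmann and Koolen (2021).

The analysis closest to ours is that of Poiani, Bernasconi and Celli (2025). Building on Degenne, Koolen and Ménard (2019), they add up the information supplied by the successive allocations, and we borrow this step. They obtain explicit finite-$\delta$ bounds for general identification problems under bandit feedback. To do so, they assume sub-Gaussian rewards and bounded parameters, and propagate a self-normalised deviation bound through a sequence of good events. From Qin, Klabjan and Russo (2017) we borrow the use of an integrable random time after which the estimates stay accurate. Their random time also requires accurate sampling proportions.

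Our observation is that each of these two ideas removes the difficult part of the other. Once information is added round by round, the random time has to control only i.i.d. averages. Once the random time is available, the sum needs only uniform continuity, with no rates or good events. The table lists these and the other replacements.

| Step | RSP | This paper |
|---|---|---|
| Lower bound | Two likelihood computations and a minimisation over alternative graphs | One computation with the graph fixed |
| Sampling rule | Maximum theorem, projections, convergence to the optimal set | Two deterministic counting bounds |
| Sample complexity | Separate almost sure and expectation proofs | One pathwise inequality |
| Error probability | Cited mixture martingale theorem | A sum of two independent variables with exponential tails |

The lower bound remains a classical change of measure (Kaufmann, Cappé and Garivier, 2016). The error bound uses peeling, as in Garivier and Cappé (2011), and stochastic domination, which Magureanu, Combes and Proutiere (2014) used for sums of divergences. No result of the papers above is assumed. The complete proofs are in Appendices A and B.

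## 2 PROBLEM SETTING

### 2.1 Graphs

The vertex set is $V=\{1,\dots,K\}$, with $K\ge2$. A graph is a matrix $G\in[0,1]^{K\times K}$ of activation probabilities. It is *observable* if every column has a positive entry.

### 2.2 Best Arm Identification with Feedback Graphs

Rewards come from a non-degenerate exponential family with densities $\exp(\theta x-b(\theta))$, where $\theta$ ranges over an open interval $\Theta$. The possible means form the open interval $\mathcal I=\dot b(\Theta)$. The member with mean $y$ has parameter $\theta(y)$ and density $f_y$. A *model* $\nu=(G,\mu)$ consists of an observable graph and a vector $\mu\in\mathcal I^K$ with a unique best vertex $a^\star$.

**Settings.** In round $t$ the learner selects $V_t$. Each vertex $u$ independently joins a set $E_t$ with probability $G_{V_t,u}$. The observation $Z_{t,u}$ is a fresh reward with density $f_{\mu_u}$ if $u\in E_t$, and is $0$ otherwise.

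An *informed* learner also sees $E_t$ and may know $G$. An *uninformed* learner sees only $Z_t$. For continuous rewards, $E_t=\{u:Z_{t,u}\ne0\}$ almost surely, so the uninformed learner can recover $E_t$.

**Algorithm and objective.** An algorithm, possibly randomised, selects vertices from its past observations, stops at an almost surely finite stopping time $\tau$, and recommends $\hat a_\tau$. It is *$\delta$-PC* if $\mathbb P_\nu(\tau<\infty,\ \hat a_\tau\ne a^\star)<\delta$ for every model.

**Notation.** In the first $t$ rounds, $N_v(t)$ counts selections of $v$, $N_{v,u}(t)$ counts activations of $(v,u)$, and $M_u(t)=\sum_vN_{v,u}(t)\le t$ counts observations of $u$. We write $\Delta(V)$ for the probability simplex and $\mathrm{kl}$ for the Bernoulli divergence. For $x\in\mathbb R$ and $y\in\mathcal I$, let

$$d(x,y)=\sup_{\theta\in\Theta}\{\theta x-b(\theta)\}+b(\theta(y))-\theta(y)x\ \in[0,\infty].$$

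On $\mathcal I^2$ this is the KL divergence, which is continuous and vanishes only on the diagonal. The formula also covers empirical means outside $\mathcal I$. The derivative of $b(\theta(y))-\theta(y)x$ with respect to $\theta(y)$ is $y-x$, which gives two facts:

* **(D1)** $d(x,y)$ does not increase as $y$ moves towards $x$.
* **(D2)** For $x,x'\in\mathcal I$ and $p,p'\ge0$ not both zero, $p\,d(x,y)+p'd(x',y)$ is minimised at $y=(px+p'x')/(p+p')$.

## 3 SAMPLE COMPLEXITY LOWER BOUNDS

For $u\ne a^\star$ and $y\in\mathcal I$, define a vector $c(u,y;\nu)\in\mathbb R_+^K$ by

$$c_v(u,y;\nu)=G_{v,a^\star}\,d(\mu_{a^\star},y)+G_{v,u}\,d(\mu_u,y).$$

Its entry $c_v$ is the information that one selection of $v$ gives against the hypothesis that $u$ and $a^\star$ both have mean $y$. For $n\in\mathbb R_+^K$, set

$$F(n;\nu)=\min_{u\ne a^\star,\ y\in\mathcal I}\langle n,c(u,y;\nu)\rangle,\qquad T^\star(\nu)^{-1}=\max_{\omega\in\Delta(V)}F(\omega;\nu).\tag{1}$$

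By (D2), $y$ may be restricted to any compact subinterval of $\mathcal I$ that contains all the means. Hence $F(\cdot\,;\nu)$ is continuous and the maximum exists. By observability, $F$ is positive at the uniform allocation, so $0<T^\star(\nu)<\infty$.

Evaluating the minimum over $y$ with (D2) gives the expression of RSP:

$$F(\omega;\nu)=\min_{u\ne a^\star}(m_u+m_{a^\star})\,I_{\frac{m_{a^\star}}{m_u+m_{a^\star}}}(\mu_{a^\star},\mu_u),\qquad m=G^\top\omega.$$

Here $I_\alpha(x,x')=\alpha d(x,\bar x)+(1-\alpha)d(x',\bar x)$ with $\bar x=\alpha x+(1-\alpha)x'$. As in the proofs and the Gaussian formula of RSP, the intermediate distribution is the member of the family with the averaged mean.

**Theorem 1** (RSP, Theorems 1 and 2). *Let $\delta\in(0,1/2]$. Whether or not the learner knows $G$ or sees $E_t$, every $\delta$-PC algorithm satisfies, on every model $\nu$,*

$$\mathbb E_\nu[\tau]\ge T^\star(\nu)\,\mathrm{kl}(\delta,1-\delta).$$

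The proof is in Appendix A. The range $\delta\le1/2$ is implicit in RSP and cannot be enlarged: when $K=2$, a fair coin is $\delta$-PC for every $\delta>1/2$.

## 4 TaS-FG ALGORITHM

As in RSP, this section concerns the informed setting and the uninformed setting with continuous rewards. In both cases $E_t$ is available.

### 4.1 Estimation Procedure and Recommender Rule

Let $\hat G_{v,u}(t)=N_{v,u}(t)/N_v(t)$, and let $\hat\mu_u(t)$ be the average of the $M_u(t)$ rewards observed from $u$. Empty averages take arbitrary values. We write $\hat\nu(t)=(\hat G(t),\hat\mu(t))$. The recommendation is $\hat a_t\in\arg\max_u\hat\mu_u(t)$.

### 4.2 Sampling Rule

When $\hat\nu(t)$ is a model, $\omega^\star(t)$ is any maximiser of $F(\cdot\,;\hat\nu(t))$ on $\Delta(V)$. Otherwise it may be any point of $\Delta(V)$. Put $W(t)=\sum_{s=1}^t\omega^\star(s)$ and $S_t=\{v:N_v(t)<\sqrt t-K/2\}$. The averaged D-tracking rule selects

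$$V_{t+1}\in\begin{cases}\arg\min_{v\in S_t}N_v(t)&\text{if }S_t\ne\emptyset,\\ \arg\min_{v\in V}\,\{N_v(t)-W_v(t)\}&\text{otherwise.}\end{cases}$$

The rule does not involve $\delta$, so we let it run forever and define all stopping times on the same trajectory. We need two properties, both proved in Appendix B.1. Neither depends on how $\omega^\star(t)$ is chosen.

**Proposition 1.** *For every $t\ge1$,*

$$\min_vN_v(t)\ge\sqrt t-K\qquad\text{and}\qquad\sum_v\big(W_v(t)-N_v(t)\big)^+\le K(\sqrt t+1).$$

**Proposition 2.** *For every $\eta>0$ there is a random integer $t_\eta\ge1$, with all moments finite, such that every entry of $\hat\nu(t)$ is within $\eta$ of the corresponding entry of $\nu$ for all $t\ge t_\eta$.*

### 4.3 Stopping Rule and Sample Complexity Guarantees

Set $L(t)=0$ until every vertex has been observed, and afterwards let

$$L(t)=\min_{u\ne\hat a_t}\ \inf_{y\in\mathcal I}\big\{M_{\hat a_t}(t)\,d(\hat\mu_{\hat a_t}(t),y)+M_u(t)\,d(\hat\mu_u(t),y)\big\}.\tag{2}$$

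Since $M(t)=\hat G(t)^\top N(t)$, we have $L(t)=F(N(t);\hat\nu(t))$ whenever $\hat\nu(t)$ is a model. TaS-FG stops at

$$\tau_\delta=\inf\{t\ge1:L(t)\ge\beta(t,\delta)\},\qquad\beta(t,\delta)=\beta_0(\delta)+6\ln(1+\ln t).$$

To define $\beta_0$, let $h(x)=x-\ln x$ on $[1,\infty)$, and put

$$r=h^{-1}\Big(1+\tfrac12\ln\tfrac{K-1}{\delta}\Big),\qquad q=\frac{r+\ln(\pi^2/3)}2,\qquad\gamma=\min\Big\{\tfrac32,\ e^{1/h^{-1}(q)}\Big\},$$

$$\beta_0(\delta)=4\gamma\,(q-\ln\ln\gamma).\tag{3}$$

Thus $\beta_0=4e^{1/h^{-1}(q)}h^{-1}(q)$ if $q\ge h(1/\ln\frac32)$, and $\beta_0=6(q-\ln\ln\frac32)$ otherwise. This is exactly the term $2\,\mathcal C_{\exp}\big(\frac12\ln\frac{K-1}\delta\big)$ that RSP take from Kaufmann and Koolen (2021). Since $h^{-1}(x)\sim x$ as $x\to\infty$,

$$\beta_0(\delta)\sim\ln(1/\delta)\qquad\text{as }\delta\to0.\tag{4}$$

The error guarantee is proved in Appendix B.2.

**Proposition 3** (RSP, Proposition 6). *For every sampling rule, model and $\delta\in(0,1)$,*

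$$\mathbb P_\nu(\tau_\delta<\infty,\ \hat a_{\tau_\delta}\ne a^\star)\le3e^{-2}\delta<\delta.$$

The next theorem contains Theorem 3 of RSP. Its proof, in Appendix B.3, uses Propositions 1 and 2 but not Proposition 3.

**Theorem 2.** *For every model $\nu$ and every $T>T^\star(\nu)$, there is a random variable $\xi\ge0$, with all moments finite, such that almost surely*

$$\tau_\delta\le T\ln(1/\delta)+\xi\qquad\text{for all }\delta\in(0,1).\tag{5}$$

*Consequently:*

1. $\mathbb P_\nu(\tau_\delta<\infty)=1$ *for every $\delta\in(0,1)$;*
2. $\limsup_{\delta\to0}\tau_\delta/\ln(1/\delta)\le T^\star(\nu)$ *almost surely;*
3. $\limsup_{\delta\to0}\mathbb E_\nu[\tau_\delta]/\ln(1/\delta)\le T^\star(\nu)$.

If $G$ is known, it may replace $\hat G(t)$ in $\hat\nu(t)$, and the proof of Theorem 2 is unchanged.

## 5 CONCLUSIONS

After an integrable random time, each allocation computed by TaS-FG supplies nearly $1/T^\star(\nu)$ units of information against every alternative. These contributions add, and tracking loses only $O(\sqrt t)$ of their total. Whether the allocations converge, or the optimum is unique, plays no role. The resulting bound (5) holds for all $\delta$ at once and controls every moment of the stopping time. Unlike the bandit bounds of Poiani et al. (2025), it leaves the lower-order term unspecified.

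# Supplementary Material

## A Sample Complexity Lower Bounds

We keep the graph fixed and include the activations in the history, so that one computation covers every setting.

*Proof of Theorem 1.* Assume $\mathbb E_\nu[\tau]<\infty$, since otherwise there is nothing to prove, and put $n=\mathbb E_\nu[N(\tau)]$. Let $\mathcal G_t$ be generated by $(V_s,E_s,Z_s)_{s\le t}$ and the algorithm's internal randomness. In every setting, $\mathcal G_t$ contains the learner's information.

Take a model $\nu'=(G,\mu')$ with the same graph and a different best vertex. The selection rule and the activation probabilities are common to both models. On $\mathcal G_t$ we therefore have $\mathrm d\mathbb P_{\nu'}/\mathrm d\mathbb P_\nu=e^{-\ell_t}$, where

$$\ell_t=\sum_{s\le t}\ \sum_{w\in E_s}\ln\frac{f_{\mu_w}(Z_{s,w})}{f_{\mu'_w}(Z_{s,w})}.$$

Under $\nu$ and given $\mathcal G_{s-1}$, the $s$-th increment has mean $\sum_wG_{V_s,w}\,d(\mu_w,\mu'_w)$, and its absolute mean is bounded by a constant. Since $\{\tau\ge s\}\in\mathcal G_{s-1}$, Fubini's theorem gives

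$$\mathbb E_\nu[\ell_\tau]=\sum_{v,w}n_vG_{v,w}\,d(\mu_w,\mu'_w).$$

Let $A=(1-\delta)/\delta\ge1$. Put $\varphi=A$ if $\hat a_\tau=a^\star$, and $\varphi=1/A$ otherwise. Recommending $a^\star$ is an error under $\nu'$. Summing over the events $\{\tau=t\}$, we obtain

$$\mathbb E_\nu[\varphi\,e^{-\ell_\tau}]=\mathbb E_{\nu'}[\varphi\,\mathbf 1_{\{\tau<\infty\}}]\le\delta A+(1-\delta)/A=1.$$

Jensen's inequality now yields $\mathbb E_\nu[\ell_\tau]\ge\mathbb E_\nu[\ln\varphi]$, as in the easy half of the Donsker–Varadhan formula. Hence

$$\sum_{v,w}n_vG_{v,w}\,d(\mu_w,\mu'_w)\ \ge\ (1-2\delta)\ln A=\mathrm{kl}(\delta,1-\delta).\tag{6}$$

Fix $u\ne a^\star$ and $y\in\mathcal I$, and replace both $\mu_u$ and $\mu_{a^\star}$ by $y$. The resulting vector is a limit of vectors $\mu'$ with distinct entries and $\mu'_u>\mu'_{a^\star}$, each of which satisfies (6). By continuity, $\langle n,c(u,y;\nu)\rangle\ge\mathrm{kl}(\delta,1-\delta)$. Minimising over $(u,y)$ and using the homogeneity of $F$ gives

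$$\mathrm{kl}(\delta,1-\delta)\le F(n;\nu)\le\frac{\|n\|_1}{T^\star(\nu)}=\frac{\mathbb E_\nu[\tau]}{T^\star(\nu)}.\qquad\blacksquare$$

## B Analysis of TaS-FG

We draw the randomness in advance, as in the reward-stack model of Lattimore and Szepesvári (2020, Chapter 4). Take $K^2+K$ independent i.i.d. sequences: $(Y_{v,u,k})_{k\ge1}$ with law $\mathrm{Ber}(G_{v,u})$, and $(R_{u,k})_{k\ge1}$ with density $f_{\mu_u}$. The $k$-th selection of $v$ uses the activations $Y_{v,\cdot,k}$, and the $k$-th observation of $u$ returns $R_{u,k}$.

Each entry is read at most once, and the decision to read it does not depend on unread entries. The interaction therefore has the law described in Section 2. With bars denoting running averages,

$$\hat G_{v,u}(t)=\bar Y_{v,u,N_v(t)},\qquad\hat\mu_u(t)=\bar R_{u,M_u(t)}.$$

We use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $e^s$ with probability at most $e^{-s}$. It gives the following classical bound.

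**Lemma 1** (Maximal Chernoff bound). *Let $\bar R_k$ be the running averages of i.i.d. draws with mean $y$ from a family as in Section 2.2. For real $n>0$ and $s\ge0$,*

$$\mathbb P\big(\exists k\ge n:\ n\,d(\bar R_k,y)>s\big)\le2e^{-s}.$$

*Proof.* For $\lambda\in\Theta-\theta(y)$, let $\psi(\lambda)=b(\theta(y)+\lambda)-b(\theta(y))$ be the log-moment generating function. Then $\psi(\lambda)\ge\lambda y$ and $d(z,y)=\sup_\lambda\{\lambda z-\psi(\lambda)\}$.

Take $z>y$ with $d(z,y)>s/n$, and choose $\lambda$ with $\lambda z-\psi(\lambda)>s/n$. Necessarily $\lambda>0$. If $\bar R_k\ge z$ for some $k\ge n$, the martingale $\exp(k\lambda\bar R_k-k\psi(\lambda))$ reaches $e^s$. This event has probability at most $e^{-s}$. The events increase as $z$ decreases, so their union over all such $z$ obeys the same bound. Deviations below $y$ are symmetric. $\blacksquare$

### B.1 Sampling Rule

*Proof of Proposition 1.* Let $m=\min_vN_v(t)$. If $(m+K/2)^2<s<t$, then $S_s\ne\emptyset$, so round $s+1$ selects a vertex whose current count is at most $m$. This can happen at most $m+1$ times for each vertex. Counting the indices $s=0,\dots,t-1$ gives

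$$t\le(m+K/2)^2+1+K(m+1)=m^2+2Km+(K/2+1)^2\le(m+K)^2,$$

where the last step uses $K\ge2$. This is the first claim.

The vectors $N(s)$ and $W(s)$ both sum to $s$. So if $V_{s+1}=v$, then either $N_v(s)<\sqrt s$ or $N_v(s)\le W_v(s)$. Applying this to the last selection of $v$ up to time $t$ gives $N_v(t)\le W_v(t)+\sqrt t+1$, which also holds if $v$ was never selected. Therefore

$$\sum_v\big(W_v(t)-N_v(t)\big)^+=\sum_v\big(N_v(t)-W_v(t)\big)^+\le K(\sqrt t+1).\qquad\blacksquare$$

*Proof of Proposition 2.* Let $g=\min_u\max_vG_{v,u}\in(0,1]$. We may assume $\eta\le g/2$. Let $\kappa\ge1$ be the first index from which all $K^2+K$ running averages stay within $\eta$ of their means.

Activation sequences with $G_{v,u}\in\{0,1\}$ are constant, and Lemma 1 applies to each of the other sequences. The function $d(\cdot,y)$ is convex and has a strict minimum $0$ at $y$, so it is bounded away from $0$ outside $[y-\eta,y+\eta]$. Hence, for some $\alpha>0$ and all integers $n\ge1$,

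$$\mathbb P_\nu(\kappa>n)\le2(K^2+K)e^{-\alpha n}.$$

Thus $t_\eta=\lceil(K+2\kappa/g)^2\rceil$ has all moments finite.

For $t\ge t_\eta$, Proposition 1 gives $N_v(t)\ge2\kappa/g\ge\kappa$ for every $v$, so $\hat G(t)$ is within $\eta$ of $G$. It follows that

$$M_u(t)=\sum_vN_v(t)\hat G_{v,u}(t)\ge\frac{2\kappa}{g}\,(g-\eta)\ge\kappa$$

for every $u$, so $\hat\mu(t)$ is within $\eta$ of $\mu$. $\blacksquare$

### B.2 Stopping Rule

We take the supremum over time separately on each reward sequence. These suprema do not involve the sampling rule, so they are independent.

*Proof of Proposition 3.* With $r\ge1$ and $\gamma\in(1,3/2]$ as in Section 4.3, define

$$X_u=\sup_{i\ge1}\ \sup_{k\ge\gamma^{i-1}}\Big\{\gamma^{i-1}d(\bar R_{u,k},\mu_u)-\ln\frac{\pi^2i^2}3\Big\},$$

where $i$ and $k$ are integers. By Lemma 1, for $s\ge0$,

$$\mathbb P_\nu(X_u>s)\le\sum_{i\ge1}\frac6{\pi^2i^2}\,e^{-s}=e^{-s}.$$

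So the $X_u$ are independent, and each is stochastically dominated by a standard exponential variable. A sum of two independent standard exponentials has tail $(1+s)e^{-s}$. The definition of $r$ reads $e^{-2r}=\delta/((K-1)e^2r^2)$. Therefore, for $u\ne a^\star$,

$$\mathbb P_\nu(X_u+X_{a^\star}\ge2r)\le(1+2r)e^{-2r}\le\frac{3e^{-2}\delta}{K-1}.\tag{7}$$

If $M_w(t)\ge1$, choose $i$ with $\gamma^{i-1}\le M_w(t)<\gamma^i$. Since $M_w(t)\le t$ and $\ln\gamma\le1$, we have $i\le(1+\ln t)/\ln\gamma$. Using also $2\gamma\le3$, we get

$$M_w(t)\,d(\hat\mu_w(t),\mu_w)\le\gamma\Big(X_w+\ln\frac{\pi^2}3-2\ln\ln\gamma\Big)+3\ln(1+\ln t).\tag{8}$$

Suppose the algorithm stops at time $t$ and recommends $u\ne a^\star$. Every vertex has been observed, because $\beta(t,\delta)>0$. Also $\hat\mu_u(t)\ge\hat\mu_{a^\star}(t)$. Let $y$ be the point of $[\mu_u,\mu_{a^\star}]$ nearest to $\hat\mu_u(t)$. Then $y$ lies between $\hat\mu_w(t)$ and $\mu_w$ for both $w=u$ and $w=a^\star$. By (2) and (D1), followed by (8) and (3),

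$$\beta(t,\delta)\le L(t)\le\sum_{w\in\{u,a^\star\}}M_w(t)\,d(\hat\mu_w(t),\mu_w)\le\beta(t,\delta)+\gamma\,(X_u+X_{a^\star}-2r).$$

Hence $X_u+X_{a^\star}\ge2r$. Summing (7) over the $K-1$ choices of $u$ finishes the proof. $\blacksquare$

### B.3 Sample Complexity Analysis

*Proof of Theorem 2.* Put $\Gamma=1/T^\star(\nu)$, and choose $\varepsilon\in(0,\Gamma/4)$ with $1/(\Gamma-4\varepsilon)<T$. Fix a compact interval $J\subset\mathcal I$ with all the $\mu_u$ in its interior.

For small enough $\eta>0$, every graph and mean vector $\nu'=(G',\mu')$ within $\eta$ of $\nu$ form a model with best vertex $a^\star$ and means in $J$. Since $d$ is uniformly continuous on $J^2$, we may also require

$$\|c(u,y;\nu')-c(u,y;\nu)\|_\infty\le\varepsilon\qquad\text{for all }u\ne a^\star,\ y\in J.$$

By (1), $|F(\omega;\nu')-F(\omega;\nu)|\le\varepsilon$ for all $\omega\in\Delta(V)$. Let $B$ be a constant bounding the entries of all these vectors $c(u,y;\nu')$, and take $t_\eta$ from Proposition 2.

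Fix $t\ge t_\eta$. Then $L(t)=\langle N(t),\hat c\rangle$, where $\hat c=c(u,y;\hat\nu(t))$ for some $u\ne a^\star$ and $y\in J$. For every $s$ with $t_\eta\le s\le t$,

$$\langle\omega^\star(s),\hat c\rangle\ge F(\omega^\star(s);\hat\nu(t))\ge F(\omega^\star(s);\hat\nu(s))-2\varepsilon=\max_{\omega\in\Delta(V)}F(\omega;\hat\nu(s))-2\varepsilon\ge\Gamma-3\varepsilon.$$

The entries of $\hat c$ lie in $[0,B]$. Applying Proposition 1 and then summing over $s$ gives

$$L(t)\ge\langle W(t),\hat c\rangle-BK(\sqrt t+1)\ge(\Gamma-3\varepsilon)(t-t_\eta)-BK(\sqrt t+1).\tag{9}$$

The final bound in (9) also holds for $t<t_\eta$, since it is then negative.

Choose a constant $C\ge0$ such that $BK(\sqrt t+1)+6\ln(1+\ln t)\le\varepsilon t+C$ for all $t\ge1$. By (9), for all $t$ and $\delta$,

$$L(t)-\beta(t,\delta)\ge(\Gamma-4\varepsilon)t-\beta_0(\delta)-\Gamma t_\eta-C.$$

The algorithm has stopped by the time the right-hand side is nonnegative, so

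$$\tau_\delta\le1+\frac{\beta_0(\delta)+\Gamma t_\eta+C}{\Gamma-4\varepsilon}.$$

The function $\beta_0$ is bounded on $[\delta_0,1)$ for every $\delta_0>0$. By (4) and the choice of $\varepsilon$, there is therefore a constant $C'\ge0$ with $\beta_0(\delta)/(\Gamma-4\varepsilon)\le T\ln(1/\delta)+C'$ for all $\delta\in(0,1)$. This proves (5) with

$$\xi=1+C'+\frac{\Gamma t_\eta+C}{\Gamma-4\varepsilon},$$

which does not depend on $\delta$ and has all moments finite.

Claim 1 is immediate from (5). For claims 2 and 3, divide (5), or its expectation, by $\ln(1/\delta)$ and let $\delta\to0$. Then let $T$ decrease to $T^\star(\nu)$ along a sequence. $\blacksquare$
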